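\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{asp}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\1}{\boldsymbol{1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fs}{\mathfrak s}
\newcommand{\sR}{\mathsf R}
\newcommand{\sn}{\mathsf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\title[Diffusions from a Fixed Number of Bins]{Likelihood Estimation of Diffusions from a Fixed Number of Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Diffusion, SDE, binned data, low frequency sampling, identification, composite likelihood, minimax rate, inverse spectral problem}
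\subjclass[2020]{62M05, 62G20, 60J60, 34A55}

\begin{document}

\begin{abstract}
In this paper we determine what can be learned about a univariate diffusion when it is sampled at a fixed time step and each of the $N$ observations is replaced by the index of its bin, with the bins held fixed. For every stationary regular diffusion, two bins identify the process up to an increasing change of variable that fixes the bin edge. We then consider diffusions reflected on a compact interval, with both coefficients unknown, whose drift after the Lamperti transform lies in a H\"older ball of order $s\ge1$. A likelihood built from counts of short blocks recovers the identified part of such a model from two bins at the rate $(\ln N)^{-s/2}$. This rate is minimax optimal for any fixed number of bins. For smooth parametric families of reflected diffusions that satisfy an explicit nondegeneracy condition, the same method attains the rate $N^{-1/2}$. Examples include all four parameters of the reflected CKLS model, estimated from one bit per observation.
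\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Univariate diffusions are standard models for interest rates, exchange rates and volatility. They move continuously in time and in space, whereas the data used to fit them are discrete in both. The effect of discrete time is well understood. A stationary scalar diffusion is identified by its transition law at any one lag \cite{HST}. For reflected diffusions, both coefficients can be estimated nonparametrically at polynomial rates with no need for the time step to shrink \cite{GHR,NS}.

Discrete space has mostly been treated as an error that must be made small. Kirkby, Nguyen, Nguyen and Nguyen \cite{KNNN} assign each observation to one of $m$ states, count the transitions, and maximize the likelihood of an approximating continuous time Markov chain (CTMC). Their method needs only one pass through the data and involves no time discretization. It is justified by letting $m\to\infty$ for a fixed sample. In the theory of rounded diffusions \cite{DJ,Ros}, the time step and the rounding level tend to zero together. This leaves a basic question behind the approach of \cite{KNNN}. If the time step need not shrink, must the bins?

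One would expect that they must, since the path is never seen inside a bin and its crossings between sampling times are missed. The known positive results concern more restricted situations. Clipped Gaussian series are treated in \cite{Ked}, and statistics based on the crossings of a sampled diffusion in \cite{FZ}. The identification results for aggregated and hidden Markov models in \cite{FR,AMR} concern finitely many hidden states. If a level is monitored in \emph{continuous} time, Krein's theory shows that the excursion lengths determine the speed measure in natural scale \cite{Kni,KW}. To our knowledge, no nonparametric estimation theory is available when both the time step and the bins are fixed.

In this paper we show that the bins need not shrink, and we find the price of keeping them fixed. There are three results.
\begin{enumerate}
\item For stationary regular diffusions, with no smoothness assumption, the binned sample determines the process up to an increasing change of variable that fixes the bin edges. Two bins suffice (Theorem \ref{thm:id}).
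\item For reflected diffusions whose Lamperti transform has drift in a H\"older ball of order $s\ge1$, the transformed model can be estimated from two bins at the rate $(\ln N)^{-s/2}$ in the supremum norm. No estimator has a better rate for any fixed number of bins, even if the volatility is known (Theorems \ref{thm:upper} and \ref{thm:lower}). This is our main result.
\item In smooth, nondegenerate parametric families of reflected diffusions, the rate with fixed bins is $N^{-1/2}$ (Theorem \ref{thm:param}).
\end{enumerate}
The estimator keeps the one-pass structure of \cite{KNNN}, but it counts blocks of $n$ consecutive states in place of pairs. In the nonparametric case $n$ of order $\ln\ln N$ is enough.

The first result is a short reduction to Krein's theorem. The second needs a quantitative inversion, whose main ingredient is a doubling property. Cutting the first $k$ eigenfunctions of the generator at the bin edge produces $2k$ functions, and these control the first $2k$ eigenfunctions at a cost $e^{O(k^2)}$. By iteration, binary words of length $O(\ln k)$ reveal $k$ modes. The cost has the same order in the exponent as the damping of the $k$th mode over one time step, which is why the upper and lower bounds match.

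Several tools are borrowed. The iteration is in the spirit of the Lebeau--Robbiano method in control theory \cite{LR}. The doubling property rests on \cite{KM} and on a ground state comparison of the type in \cite{DS}. The passage from spectral data to coefficients uses transformation operators and products of solutions, as is classical in inverse spectral theory \cite{Mar}; stability of the usual inverse problems is studied in \cite{SS}. The use of the Borsuk--Ulam theorem for lower bounds comes from the theory of nonlinear widths \cite{DHM}. Block likelihoods for hidden Markov models appear in \cite{Ryd}.

We proceed as follows. Section \ref{sec:problem} sets up the problem, and Section \ref{sec:id} treats identification. Section \ref{sec:stab} proves the stability estimate. Section \ref{sec:mle} defines the estimator and analyzes its convergence. Section \ref{sec:ex} works through some standard models, and Section \ref{sec:concl} closes with open questions.

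\section{Problem formulation}\label{sec:problem}

Let $S$ be a stationary diffusion on an interval, for instance a solution of
\begin{equation}\label{eq:sde}
dS_t=\mu(S_t)\,dt+\sigma(S_t)\,dW_t .
\end{equation}
Fix $\Delta>0$, $m\ge2$, and edges $a_1<\dots<a_{m-1}$ in the interior of the state space. Put $a_0=-\infty$ and $a_m=\infty$, and let $Y_k=i$ if $S_{k\Delta}\in(a_{i-1},a_i]$. We observe $Y_1,\dots,Y_N$. This sequence is in general not Markov. Its block probabilities are
\[
\mathbf P_n(y)=\PP\big((Y_1,\dots,Y_n)=y\big),\qquad y\in\{1,\dots,m\}^n .
\]
A tilde always refers to a second model. We compare two models through
\[
\eps_n=\sum_y\big|\mathbf P_n(y)-\widetilde{\mathbf P}_n(y)\big| .
\]
This quantity is nondecreasing in $n$, and it does not increase when bins are merged.

Suppose that $\mu\in C^1$, $\sigma\in C^2$ and $\sigma>0$ in the interior, and fix one edge $a$. The Lamperti transform $X_t=\Lambda(S_t)$, with $\Lambda(x)=\int_a^x du/\sigma(u)$, satisfies in the interior of its state space
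\begin{equation}\label{eq:lamperti}
dX_t=b(X_t)\,dt+dW_t,\qquad b\circ\Lambda=\mu/\sigma-\sigma'/2 .
\end{equation}
Denote the endpoints of that space by $-\ell_-$ and $\ell_+$. We call $\xi=(\ell_-,\ell_+,b)$ the \emph{normal form} at $a$. If $a$ is the only edge, the data record whether $X_{k\Delta}\le0$, so their law depends only on $\xi$. In Sections \ref{sec:stab} and \ref{sec:mle} we work under the following condition.

\begin{asp}\label{asp:class}
The diffusion is stationary and instantaneously reflected at both ends of a compact interval. For given $s\ge1$ and $R\ge1$, its normal form belongs to
\[
\Xi(s,R)=\big\{(\ell_-,\ell_+,b):\ R^{-1}\le\ell_\pm\le R,\ \ \|b\|_{C^s[-\ell_-,\ell_+]}\le R\big\}.
\]
\end{asp}

Here $\|\cdot\|_{C^s}$ is the usual H\"older norm, which dominates the $C^1$ norm. We extend $b$ continuously by constants outside its interval and use the metric
\[
d(\xi,\tilde\xi)=|\ell_--\tilde\ell_-|+|\ell_+-\tilde\ell_+|+\|b-\tilde b\|_\infty .
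\]
Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $s,R,\Delta$. They may change from line to line.

\section{Identification from the binned sample}\label{sec:id}

In this section a \emph{regular diffusion} is a continuous strong Markov process on an interval, with infinite lifetime, that can reach every point from every other point. It need not solve an SDE. We use the following standard facts \cite{IM}. If it has a stationary law $\fm$, then $\fm$ has full support and the transition semigroup $(P_t)$ is self-adjoint on $L^2(\fm)$. The generator is $\frac{d}{d\fm}\frac{d}{d\fs}$ for a continuous, strictly increasing scale function $\fs$, and the pair $(\fs,\fm)$ determines the process.

We also use Krein's uniqueness theorem in the following form \cite{KW}. Let $\mathsf M\ne0$ be a finite measure on $[0,\infty)$. For $q>0$, let $H_q$ be the bounded solution of $dH'=qH\,d\mathsf M$ on $(0,\infty)$ with $H(0)=1$. Then the function $q\mapsto q\int_{[0,\infty)}H_q\,d\mathsf M$, which is the reciprocal of the characteristic function of the string, determines $\mathsf M$.

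\begin{thm}\label{thm:id}
Let $S$ and $\tilde S$ be stationary regular diffusions, binned with the same $\Delta>0$ and the same interior edges $a_1,\dots,a_{m-1}$, where $m\ge2$. The binned sequences have the same law if and only if $\tilde S$ has the law of $f(S)$ for an increasing homeomorphism $f$ between the state spaces with $f(a_i)=a_i$ for all $i$.
\end{thm}

\begin{proof}
Sufficiency is clear. For necessity, let $\Pi_i$ be multiplication by the indicator of bin $i$. The law of $Y$ determines
\[
\big\langle1,\ \Pi_{i_0}A_1(P_\Delta)\Pi_{i_1}\cdots A_k(P_\Delta)\Pi_{i_k}1\big\rangle_{L^2(\fm)}
\]
for all polynomials $A_1,\dots,A_k$. The spectrum of $P_\Delta$ lies in $[0,1]$, and $P_t=P_\Delta^{t/\Delta}$. Approximating $x^{t/\Delta}$ uniformly on $[0,1]$ by polynomials, we obtain all finite-dimensional laws of the binned process in continuous time.

These laws give the moments, and hence the law, of the time spent on either side of $a_1$ during $[0,t]$, jointly with the initial side. Let $\tau$ be the hitting time of $a_1$. A regular diffusion started at an interior point spends positive time on both sides of it immediately. Hence for $t>0$ the event $\{\tau\ge t\}$ agrees almost surely with the event that no time is spent on the opposite side during $[0,t]$. We therefore know
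\[
\E[e^{-q\tau};S_0>a_1]\quad\text{and}\quad \E[e^{-q\tau};S_0\le a_1],\qquad q>0 .
\]

Normalize $\fs(a_1)=0$. Let $\mathsf M$ be the image under $|\fs|$ of the restriction of $\fm$ to one side. On that side $\E_xe^{-q\tau}=H_q(|\fs(x)|)$, so the corresponding expectation above equals $\int H_q\,d\mathsf M$. By Krein's theorem both measures $\mathsf M$ are determined. Thus $\fs(S)$ and $\tilde\fs(\tilde S)$ are stationary diffusions in natural scale with the same speed measure, and they have the same law. Take $f=\tilde\fs^{-1}\circ\fs$. Then
\[
\PP(\tilde S_0\le f(a_i))=\PP(S_0\le a_i)=\PP(\tilde S_0\le a_i),
\]
and full support gives $f(a_i)=a_i$.
\end{proof}

\begin{remark}\label{rem:normal}
For two models of the form \eqref{eq:lamperti}, the map $\tilde\fs^{-1}\circ\fs$ is $C^2$ in the interior, and comparing quadratic variations shows that its derivative is $1$. So for an SDE, what is identified is exactly the normal form at each edge. In particular, if $\sigma$ is known, two bins identify the whole function $\mu$.
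\end{remark}

\section{Recovering the generator from two bins}\label{sec:stab}

Throughout this section Assumption \ref{asp:class} holds, and the bins are $\{x\le0\}$ and $\{x>0\}$ in the normal form.

\subsection{The Spectrum of the Generator}

Let $\fm\propto\exp(2\int b)$ now denote the stationary density, so that $c\le\fm\le C$, and put $L=\ell_-+\ell_+$. Let $\varphi_\lambda$ solve
\[
\varphi''+2b\varphi'=-\lambda\varphi,\qquad \varphi(-\ell_-)=1,\quad \varphi'(-\ell_-)=0 .
\]
Let $0=\lambda_0<\lambda_1<\cdots$ be the Neumann eigenvalues, and set $\omega_j=\sqrt{\lambda_j}$. Let $\phi_j=\sn_j\varphi_{\lambda_j}$ be orthonormal in $L^2(\fm)$, with $\phi_0=1$. The operator $P=P_\Delta$ satisfies $P\phi_j=\rho_j\phi_j$, where $\rho_j=e^{-\Delta\lambda_j/2}$.

For $\lambda=\omega^2$ define
\[
(u,v)(x,\omega)=\sqrt{\fm(x)/\fm(-\ell_-)}\ \big(\varphi_\lambda(x),\,-\varphi_\lambda'(x)/\omega\big).
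\]
These functions are entire in $\omega$, and
\begin{equation}\label{eq:dirac}
u'=bu-\omega v,\qquad v'=-bv+\omega u .
\end{equation}
For real $\omega$, the function $z=u+iv$ solves $z'=i\omega z+b\bar z$ with $z(-\ell_-)=1$. We record some standard facts, with uniform constants.

\begin{lem}\label{lem:spec}
\begin{enumerate}
\item[(i)] There is a real kernel $K$ with $|K|+|\partial_tK|\le C$ such that, with $x_*=x+\ell_-$,
\[
z(x,\omega)=e^{i\omega x_*}+\int_{-x_*}^{x_*}K(x_*,t)e^{i\omega t}\,dt .
\]
\item[(ii)] We have $c\le\omega_{j+1}-\omega_j\le C$, $|\omega_jL-\pi j|\le C$, $c\le|\sn_j|\le C$ and $\|\phi_j\|_\infty\le C$.
\item[(iii)] The zeros of $V(\omega)=v(\ell_+,\omega)$ are the points $\pm\omega_j$, and $|V'(\omega_j)|\ge c$. The functions $V,V',V''$ are bounded by $C$ on $\mathbb R$. For complex $\omega$, $V(\omega)=\sin\omega L+O(e^{L|\im\omega|}/|\omega|)$.
\end{enumerate}
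\end{lem}

\begin{proof}
Move the left endpoint to $0$. Variation of constants shows that (i) holds if
\[
K(x,t)=\tfrac12\,b\Big(\frac{x-t}2\Big)+\int_{(x-t)/2}^x b(y)K(y,x-y-t)\,dy,\qquad |t|\le x .
\]
This Volterra equation is solved by iteration. Gronwall's inequality, applied to the equation and to its derivative in $t$, gives the bounds.

For real $\omega$ we have $c\le|z|\le C$. The argument $\vartheta$ of $z$ satisfies $\vartheta'=\omega-b\sin2\vartheta$. By \eqref{eq:dirac}, $(u\,\partial_\omega v-v\,\partial_\omega u)'=|z|^2$. Hence at the right endpoint $\partial_\omega\vartheta=|z|^{-2}\int|z|^2\in[c,C]$, and $\omega_j$ is the solution of $\vartheta=\pi j$ there. This gives the bounds on $\omega_j$ and on $V'(\omega_j)$. At $\omega=\omega_j$ with $j\ge1$, integration by parts gives $\int u^2=\int v^2=\frac12\int|z|^2$, which yields the bounds on $\sn_j$ and $\phi_j$. A nonzero root of $V$ is the square root of a Neumann eigenvalue. The remaining claims follow from (i) and one integration by parts.
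\end{proof}

\subsection{A Doubling Property}

Let $\mathcal V_k$ be the span of $\phi_0,\dots,\phi_{k-1}$, and let $E_k$ be the orthogonal projection onto it. Let $\Pi_1$ and $\Pi_2$ multiply by $\1_{\{x\le0\}}$ and $\1_{\{x>0\}}$. Unlabelled norms and inner products are those of $L^2(\fm)$.

\begin{lem}\label{lem:double}
There is a constant $A\ge1$ such that, for every $k\ge1$, the map
\[
\mathcal V_k\times\mathcal V_k\to\mathcal V_{2k},\qquad (g_1,g_2)\mapsto f=E_{2k}(\Pi_1g_1+\Pi_2g_2),
\]
is bijective, and $\|g_1\|+\|g_2\|\le e^{Ak^2}\|f\|$. Moreover, $|\phi_1'(0)|\ge c$.
\end{lem}

\begin{proof}
Rescale the interval to $[0,1]$. The edge then lies in $[c,1-c]$. A superscript $0$ refers to the case $b=0$, and $\mathbb W_k=\{0<x_1<\dots<x_k<1\}$.

\emph{Step 1: a determinant of derivatives.} The functions $\psi_j=-\sqrt{\fm}\,\phi_j'/\omega_j$, $j\ge1$, have norm one in $L^2(dx)$. By \eqref{eq:dirac} they are Dirichlet eigenfunctions of $H=-\partial^2+Q$, where $Q=b^2-b'$ is bounded. The angle $\vartheta$ crosses multiples of $\pi$ only upwards, so $\psi_j$ has $j-1$ interior zeros and is the $j$th eigenfunction. Put $\Psi(x)=\det[\psi_j(x_i)]_{i,j\le k}$. We claim that $\Psi$ has constant sign on $\mathbb W_k$, and that
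\begin{equation}\label{eq:slater}
e^{-Ck^2}|\Psi^0|\le|\Psi|\le e^{Ck^2}|\Psi^0| .
\end{equation}

Let $\mathcal T_t$ be the $k$th exterior power of $e^{-tH}$, acting on $L^2(\mathbb W_k)$. Its top eigenvalue is $e^{-t\mathcal E}$ with $\mathcal E=\lambda_1+\dots+\lambda_k$. This eigenvalue is simple, with normalized eigenfunction $\Psi$. By the min-max principle, $|\mathcal E-\mathcal E^0|\le Ck$. The kernel of $\mathcal T^0_t$ is the transition density of $k$ Brownian motions killed when they collide or leave $(0,1)$, so it is nonnegative \cite{KM}. Since $|\sum_iQ(x_i)|\le Ck$, Trotter's product formula gives
\begin{equation}\label{eq:sandwich}
e^{-Ckt}\,\mathcal T_t^0h\le\mathcal T_th\le e^{Ckt}\,\mathcal T^0_th\qquad\text{for }h\ge0 .
\end{equation}
In particular $\mathcal T_t$ preserves positivity, so $\Psi$ has constant sign.

The eigenfunctions of $\mathcal T_t^0$ are $\Psi^0_{\mathbf n}=\det[\sqrt2\sin\pi n_jx_i]$, where $1\le n_1<\dots<n_k$. Write $\sin\pi nx=\sin(\pi x)\,U_{n-1}(\cos\pi x)$ with Chebyshev polynomials $U_{n-1}$. Their recurrence gives $|U_{n-1}|\le5^n$ on the disc of radius $2$. By Cauchy's estimate, all divided differences of $U_{n-1}$ on $[-1,1]$ are at most $5^n$ in modulus. We factor the sines and the Vandermonde determinant out of $\Psi^0_{\mathbf n}$. What remains is a determinant of divided differences, and for $\mathbf n=(1,\dots,k)$ it is triangular with diagonal entries at least $1$. Therefore
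\[
|\Psi^0_{\mathbf n}|\le k!\,5^{k(k+1)/2+r}\,|\Psi^0|,\qquad r=\sum_j(n_j-j).
\]
At most $2^r$ indices $\mathbf n$ have a given value of $r$. Pairing each $n_j>k$ with an index in $\{1,\dots,k\}$ missing from $\mathbf n$ shows that $\sum_j(n_j^2-j^2)\ge kr$. So the kernel of $\mathcal T_t^0$ equals $e^{-t\mathcal E^0}\Psi^0(x)\Psi^0(y)$ up to a relative error of at most
\[
(k!)^2\,5^{k(k+1)}\sum_{r\ge1}50^re^{-\pi^2tkr}.
\]
This is at most $1/2$ for $t=t_0k$, with $t_0$ an absolute constant. Now \eqref{eq:sandwich} with $h=|\Psi|$ gives $|\Psi|=e^{O(k^2)}|\Psi^0|\int|\Psi^0\Psi|$ pointwise. Taking $L^2$ norms shows that the integral is $e^{O(k^2)}$, and \eqref{eq:slater} follows. The case $k=1$ gives the lower bound for $|\phi_1'|$ at the edge.

\emph{Step 2: a determinant of eigenfunctions.} Let $D_k(x)=\det[\phi_{j-1}(x_i)]_{i,j\le k}$. Since $\phi_0=1$, subtracting consecutive rows gives
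\[
D_k(x)=\int_{x_1}^{x_2}\!\!\cdots\!\int_{x_{k-1}}^{x_k}\det[\phi_j'(y_i)]_{i,j\le k-1}\,dy .
\]
We apply \eqref{eq:slater} to the integrand, using $\omega_j\ge cj$ and $\fm\le C$. It follows that $D_k$ has constant sign on $\mathbb W_k$, and that
\begin{equation}\label{eq:vdm}
|D_k(x)|\ge e^{-Ck^2}|D^0_k(x)|\ge e^{-Ck^2}\prod_{i<j}|\cos\pi x_i-\cos\pi x_j| .
\end{equation}

\emph{Step 3: the matrix of the map.} Let $\mathbf G$ be the $2k\times2k$ matrix with entries $\langle\phi_j,\Pi_y\phi_i\rangle$, where $j<2k$, $i<k$ and $y\in\{1,2\}$. By Andr\'eief's identity,
\[
\det\mathbf G=\pm\int D_{2k}(x)\,D_k(x_1,\dots,x_k)\,D_k(x_{k+1},\dots,x_{2k})\prod_i\fm(x_i)\,dx .
\]
The integral is over those $x\in\mathbb W_{2k}$ with exactly $k$ coordinates on each side of the edge, and the integrand has constant sign.

Take $2k$ points with spacing $c/k$, placed symmetrically about the edge and bounded away from $0$ and $1$. Restrict each $x_i$ to lie within a quarter spacing of the $i$th point. On this set $|\cos\pi x_i-\cos\pi x_j|\ge c|i-j|/k$. Since $j!\,(c/k)^j\ge e^{-Ck}$ for $j\le2k$, the bound \eqref{eq:vdm} yields $|\det\mathbf G|\ge e^{-Ck^2}$. The entries of $\mathbf G$ are at most $1$ in modulus. So its least singular value is at least $(2k)^{-2k}|\det\mathbf G|\ge e^{-Ck^2}$.
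\end{proof}

\subsection{From Blocks to Spectral Data}

For a real function $w$ on binary words of length $n$, put
\[
\sR w(x)=\E\big[w(Y_0,\dots,Y_{n-1})\mid X_0=x\big].
\]
Multiplying $w$ by $\1_{\{Y_0=y\}}$ applies $\Pi_y$ to $\sR w$. Shifting $w$ by one letter applies $P$ and increases the length by one. The Markov property and reversibility show that, for the two-sided stationary sequence,
\begin{equation}\label{eq:inner}
\langle\sR w,\sR w'\rangle=\E\big[w(Y_0,Y_{-1},\dots)\,w'(Y_0,Y_1,\dots)\big].
\end{equation}
Such inner products can therefore be read from the block probabilities.

\begin{lem}\label{lem:words}
For every $k\ge2$ and $j<k$ there is a function $w_j$ on words of length at most $C\ln k$ such that $\|w_j\|_\infty\le e^{Ck^2}$ and $\|\sR w_j-\phi_j\|\le e^{-k^2}$.
\end{lem}

\begin{proof}
Set $k_0=1$ and $k_{i+1}=2\lceil3k_i/4\rceil$, so that $\frac32k_i\le k_{i+1}\le2k_i$. For an integer $q$ and a constant $B$ chosen below, we construct linear maps $\mathsf W_i$ from $\mathcal V_{k_i}$ to functions of $1+iq$ letters such that
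\[
E_{k_i}\sR\mathsf W_if=f,\qquad \|\sR\mathsf W_if\|\le2e^{Ak_i^2}\|f\|,\qquad \|\mathsf W_if\|_\infty\le e^{Bk_i^2}\|f\| .
\]
For $i=0$ we map each constant to itself.

Given $\mathsf W_i$, put $p=\lceil3k_i/4\rceil\le k_i$. For $g\in\mathcal V_p$, let $\mathsf U_ig$ be $\mathsf W_i(P^{-q}g)$ shifted by $q$ letters. Then
\[
\sR\mathsf U_ig-g=P^q(I-E_{k_i})\,\sR\mathsf W_iP^{-q}g .
\]
By Lemma \ref{lem:spec}, $\lambda_{k_i}-\lambda_{p-1}\ge ck_i^2$. We can therefore fix $q$, independently of $i$ and $B$, so that
\begin{equation}\label{eq:U}
\|\sR\mathsf U_ig-g\|\le2e^{(A-cq)k_i^2}\|g\|\le\tfrac14e^{-Ak_i^2}\|g\|,\qquad
\|\mathsf U_ig\|_\infty\le e^{(B+Cq)k_i^2}\|g\| .
\end{equation}
For $f\in\mathcal V_{2p}$, take $g_1,g_2\in\mathcal V_p$ from Lemma \ref{lem:double}, and put $\mathsf W'f=\sum_y\1_{\{Y_0=y\}}\mathsf U_ig_y$. By \eqref{eq:U},
\[
\|\sR\mathsf W'f-\Pi_1g_1-\Pi_2g_2\|\le\tfrac14\|f\| .
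\]
Hence $E_{2p}\sR\mathsf W'$ is invertible on $\mathcal V_{2p}$, with inverse of norm at most $4/3$. Define $\mathsf W_{i+1}=\mathsf W'(E_{2p}\sR\mathsf W')^{-1}$. The first two required properties follow at once. The third holds if $\frac43e^{(A+B+Cq)k_i^2}\le e^{9Bk_i^2/4}$, which is true for all $i$ once $B$ is large.

Finally, choose $i$ with $2k\le k_i\le4k$, so that $i\le C\ln k$. By \eqref{eq:U}, $w_j=\mathsf U_i\phi_j$ has the stated properties.
\end{proof}

Put $M_{jl}=\langle\phi_j,\Pi_1\phi_l\rangle$. For two models define
\[
\delta_J=\min\ \max_{j,l<J}\big(|\lambda_j-\tilde\lambda_j|+|M_{jl}-\tilde M_{jl}|\big),
\]
where the minimum is over the signs of $\tilde\phi_1,\dots,\tilde\phi_{J-1}$.

\begin{prop}\label{prop:data}
There is a constant $C_1$ such that, for $J\ge2$ and $n\ge C_1\ln J$, the bound $\eps_n\le e^{-C_1J^2}$ implies $\delta_J\le e^{-J^2}$.
\end{prop}

\begin{proof}
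Let $k$ be a large fixed integer multiple of $J$, and put $\varrho=e^{-k^2}$. Take $w_j$, $j<J$, from Lemma \ref{lem:words} for the first model, with $w_0=1$. Apply the same functions in the second model, and set $h_j=\tilde\sR w_j$. If $C_1$ is large, \eqref{eq:inner} shows that all inner products among $\sR w_j$, $P\sR w_j$ and $\Pi_1\sR w_j$, $j<J$, change by at most $\varrho^2$ between the models. Hence, in $L^2(\tilde\fm)$,
\[
\|h_j\|=1+O(\varrho),\qquad \|(\tilde P-\rho_j)h_j\|=O(\varrho),\qquad \langle h_j,\Pi_1h_l\rangle=M_{jl}+O(\varrho).
\]
So each $\rho_j$ with $j<J$ is within $O(\varrho)$ of the spectrum of $\tilde P$.

In either model, each of the first $J$ eigenvalues is at distance at least $e^{-CJ^2}$ from the rest of the spectrum, and this is much larger than $\varrho$. The eigenvalues of $\tilde P$ just found are therefore distinct and in decreasing order, which gives $\tilde\rho_j\ge\rho_j-O(\varrho)$. Exchanging the models, we get $|\tilde\rho_j-\rho_j|=O(\varrho)$. The same separation now gives $h_j=\pm\tilde\phi_j+O(\varrho e^{CJ^2})$. Thus $\delta_J\le\varrho e^{CJ^2}$, which is at most $e^{-J^2}$ if $k/J$ was chosen large enough.
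\end{proof}

\subsection{From Spectral Data to the Coefficients}

Write $\|b'-\tilde b'\|_\infty$ for the supremum over the intersection of the two intervals.

\begin{prop}\label{prop:coef}
There is a constant $J_0$ such that, for $J\ge J_0$,
\[
d(\xi,\tilde\xi)\le CJ^{-1}\|b'-\tilde b'\|_\infty+J^C\delta_J .
\]
\end{prop}

\begin{proof}
We may assume that $\delta:=\delta_J\le1$ and that the signs attain the minimum. Reflection about $0$ replaces $M$ by $I-M$, so it suffices to treat the left bin. Write $\ell=\ell_-$ and $\tilde\ell=\tilde\ell_-$. By symmetry we may assume that $\eta=\tilde\ell-\ell\ge0$. Put $T=\ell+\tilde\ell$, and $g=b-\tilde b$ on $[-\ell,0]$. Since the drifts are Lipschitz, it is enough to bound $\|g\|_\infty+\eta$.

\emph{Step 1: an entire function with approximate double zeros.} Let $\bm\Phi(\lambda)=(\varphi_\lambda(0),\fm(0)\varphi'_\lambda(0))$ and $\bm\Phi_j=\sn_j\bm\Phi(\lambda_j)=(f_j,p_j)$. Write $[\cdot,\cdot]$ for the determinant of two vectors, and a dot for $\partial_\lambda$. Green's formula gives
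\begin{equation}\label{eq:green}
[\bm\Phi_j,\bm\Phi_l]=(\lambda_j-\lambda_l)M_{jl},\qquad \sn_j^2\,[\dot{\bm\Phi}(\lambda_j),\bm\Phi(\lambda_j)]=M_{jj}.
\end{equation}
Taking $l=0$ and $l=1$, we find
\[
p_j=-\lambda_jM_{0j},\qquad f_j=\frac{f_1}{p_1}\,p_j+\frac{(\lambda_j-\lambda_1)M_{1j}}{p_1}.
\]
Here $|p_1|\ge c$ by Lemma \ref{lem:double}. Let $\Gamma$ be the shear $(f,p)\mapsto(f+\varkappa p,p)$, where $\varkappa=\tilde f_1/\tilde p_1-f_1/p_1$ is bounded. Then $\tilde{\bm\Phi}_j=\Gamma\bm\Phi_j+O(J^C\delta)$ for $j<J$.

Set $Z(\lambda)=[\Gamma\bm\Phi(\lambda),\tilde{\bm\Phi}(\lambda)]$. By Lemma \ref{lem:spec}(i), $\bm\Phi$ and its first two derivatives are $O(1+\lambda)$ for $\lambda\ge0$. Since $\det\Gamma=1$, it follows from \eqref{eq:green} that for $j<J$,
\[
Z(\lambda_j)=O(J^C\delta),\qquad \sn_j\tilde\sn_j\dot Z(\lambda_j)=M_{jj}-\tilde M_{jj}+O(J^C\delta)=O(J^C\delta).
\]
Expressing $\bm\Phi$ through $u$ and $v$ gives $Z(\omega^2)=-C_*\omega F(\omega)$, where $c\le C_*\le C$ and
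\begin{equation}\label{eq:F}
F(\omega)=\big[(u\tilde v-v\tilde u)+\beta(u\tilde v+v\tilde u)+\gamma\,\omega v\tilde v\big]_{x=0}.
\end{equation}
Here $\beta=(\tilde\fm(0)-\fm(0))/(\tilde\fm(0)+\fm(0))$, and $\gamma$ is a multiple of $\varkappa$ that does not depend on $\omega$. The function $F$ is odd and entire, and
\begin{equation}\label{eq:zeros}
|F(\pm\omega_j)|+|F'(\pm\omega_j)|\le J^C\delta,\qquad j<J .
\end{equation}
For $j=0$ we used $F(0)=0$ and $F'(0)=-\dot Z(0)/C_*$.

\emph{Step 2: a Fourier representation.} By \eqref{eq:dirac}, $(u\tilde v-v\tilde u)'=g\,(u\tilde v+v\tilde u)$. Hence, for real $\omega$,
\[
(u\tilde v-v\tilde u)(0)=\tilde v(-\ell)+\int_{-\ell}^0g\,\im(z\tilde z)\,dx .
\]
Multiplying the two representations in Lemma \ref{lem:spec}(i) gives
\[
\im(z\tilde z)(x)=\sin\omega(T+2x)+\int_0^{T+2x}k(x,t)\sin\omega t\,dt .
\]
The kernel $k$ is bounded, and it is uniformly Lipschitz in $t$ on $(\eta,T+2x)$. Indeed, the Fourier density of $z\tilde z$ consists of translates of $K$ and $\tilde K$, which jump only at $\pm\eta$ and $T+2x$, and of their convolution, which is Lipschitz. So $\int g\im(z\tilde z)\,dx=\int_0^Th(t)\sin\omega t\,dt$, where $\|h\|_\infty\le C\|g\|_\infty$ and
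\[
h(T+2x)=\tfrac12g(x)+\int_x^0g(y)\,k(y,T+2x)\,dy,\qquad -\ell<x<0 .
\]
This formula and Gronwall's inequality give
\begin{equation}\label{eq:h}
\|g\|_\infty\le C\sup_{(\eta,T)}|h|,\qquad \operatorname{Lip}\big(h;(\eta,T)\big)\le C(\|g\|_\infty+\|g'\|_\infty).
\end{equation}
We expand the other terms of \eqref{eq:F} by Lemma \ref{lem:spec}(i) as well. For $\tilde v(-\ell)$ we use $|\tilde K(\eta,t)-\tilde K(\eta,-t)|\le C\eta$. The result is
\begin{equation}\label{eq:Frep}
\begin{split}
F(\omega)={}&\sin\omega\eta+\beta\sin\omega T+\tfrac12\gamma\,\omega(\cos\omega\eta-\cos\omega T)\\
&+\int_0^T\big[(h+h_1)(t)\sin\omega t+h_2(t)\,\omega\cos\omega t\big]\,dt,
\end{split}
\end{equation}
with $|h_1|\le C(\eta+|\beta|)$ and $|h_2|\le C|\gamma|$. Put $D=\|g\|_\infty+\eta+|\beta|+|\gamma|$. Then $|F(\zeta)|\le CD(1+|\zeta|)e^{T|\im\zeta|}$ for all complex $\zeta$.

\emph{Step 3: interpolation.} Let $\Omega=\pi(J-\frac12)/(2L)$. By Lemma \ref{lem:spec}(iii) and Rouch\'e's theorem, for large $J$ we have $|V(\zeta)|\ge ce^{L|\im\zeta|}$ on the circle $|\zeta|=2\Omega$, and the zeros of $V$ inside it are the $\pm\omega_j$ with $j<J$. Since $\delta\le1$, Lemma \ref{lem:spec}(ii) gives $|L-\tilde L|\le C/J$. Therefore
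\[
2L-T=\ell_++\tilde\ell_++L-\tilde L\ge1/R .
\]
For real $|\omega|\le\Omega$ with $V(\omega)\neq 0$, integrate
\[
\frac{F(\zeta)}{V(\zeta)^2(\zeta-\omega)}\Big(1-\frac{\zeta^2}{4\Omega^2}\Big)^3
\]
over the circle. There the last factor has modulus $(|\im\zeta|/\Omega)^3$, while $|F/V^2|\le CD\,\Omega\,e^{-|\im\zeta|/R}$. So the integral is $O(D\Omega^{-2})$.

By \eqref{eq:zeros} and Lemma \ref{lem:spec}(iii), the residue at a zero $\zeta_0$ of $V$ is at most $J^C\delta\,(|\omega-\zeta_0|^{-1}+|\omega-\zeta_0|^{-2})$. Also $|V(\omega)|\le C\min(1,|\omega-\zeta_0|)$. Solving for the residue at $\omega$, we obtain
\begin{equation}\label{eq:band}
\sup_{|\omega|\le\Omega}|F(\omega)|\le J^C\delta+CD\,\Omega^{-2}.
\end{equation}

\emph{Step 4: inversion at low frequencies.} Fix a real even Schwartz function $\chi$ with $\int\chi=1$ whose Fourier transform $\hat\chi$ is supported in $[-1,1]$. Put $\chi_\Omega(t)=\Omega\chi(\Omega t)$ and
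\[
F^\sharp(t)=\frac1\pi\int_{\mathbb R}\hat\chi(\omega/\Omega)F(\omega)\sin\omega t\,d\omega .
\]
This operation sends $\sin\omega\tau$ to $\mathcal B_\tau(t)=\chi_\Omega(t-\tau)-\chi_\Omega(t+\tau)$. It sends $\omega\cos\omega\tau$ to $\mathcal B'_\tau:=\partial_\tau\mathcal B_\tau$. Define
\[
\nu_0=\Omega\min(1,\Omega\eta),\qquad \nu_1=\Omega|\beta|+\Omega^2|\gamma|,\qquad \nu=\nu_0+\nu_1,
\]
and note that $\eta\le C\nu/\Omega$. Extend $h$ to an odd function that vanishes outside $[-T,T]$. Then \eqref{eq:Frep} gives, uniformly in $t$,
\begin{equation}\label{eq:sharp}
F^\sharp=h*\chi_\Omega+\Sigma+O(\nu/\Omega),\qquad
\Sigma=\mathcal B_\eta+\beta\mathcal B_T+\tfrac12\gamma(\mathcal B'_\eta-\mathcal B'_T).
\end{equation}
Let $r\ge1$. The terms of $\Sigma$ with index $\eta$ are $O(\nu/r)$ for $t\ge\eta+r/\Omega$; for $\mathcal B_\eta$ this uses the mean value theorem when $\Omega\eta\le1$. The terms with index $T$ are $O(\nu/r)$ for $0\le t\le T-r/\Omega$.

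We first bound $\nu$. Since $T-\eta\ge2/R$, we have for $|x|\le1$
\[
\Sigma(T+x/\Omega)=\Omega\beta\,\chi(x)+\tfrac12\Omega^2\gamma\,\chi'(x)+O(\nu/\Omega).
\]
The functions $\chi$ and $\chi'$ are linearly independent on $[-1,1]$, so $\nu_1\le C\|\Sigma\|_\infty+C\nu/\Omega$. Next, $\sup_x|\chi(x-y)-\chi(x+y)|\ge c\min(1,y)$ for $y\ge0$. Hence $\nu_0\le C\|\mathcal B_\eta\|_\infty\le C(\|\Sigma\|_\infty+\nu_1)$. For large $\Omega$, these bounds and \eqref{eq:sharp} give
\begin{equation}\label{eq:nu}
\nu\le C\big(\|g\|_\infty+\|F^\sharp\|_\infty\big).
\end{equation}

On the interval $[\eta+r/\Omega,\,T-r/\Omega]$ we have $|\Sigma|\le C\nu/r$ and, by \eqref{eq:h},
\[
|h*\chi_\Omega-h|\le C(\|g\|_\infty+\|g'\|_\infty)/\Omega+C\|g\|_\infty/r .
\]
If $r\le\Omega/R$, this interval is nonempty, and every point of $(\eta,T)$ is within $r/\Omega$ of it. So \eqref{eq:h} and \eqref{eq:sharp} yield
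\[
\|g\|_\infty\le C\Big(\|F^\sharp\|_\infty+\frac{\|g\|_\infty+\nu}{r}+\frac r\Omega\big(\|g\|_\infty+\|g'\|_\infty\big)\Big).
\]
We insert \eqref{eq:nu}, fix $r$ large, and then take $J_0$ large. This gives
\[
\|g\|_\infty+\nu\le C\|g'\|_\infty/\Omega+C\|F^\sharp\|_\infty .
\]
By \eqref{eq:band}, $\|F^\sharp\|_\infty\le J^C\delta+CD/\Omega$. Since $D\le\|g\|_\infty+C\nu$, the last term is absorbed by the left side for large $J$. As $\eta\le C\nu$ and $\Omega\ge cJ$, the proof is complete.
\end{proof}

\begin{thm}[Stability]\label{thm:stab}
Let $\xi,\tilde\xi\in\Xi(s,R)$, $J\ge J_0$ and $n\ge C_1\ln J$. If the two-bin block probabilities satisfy $\eps_n\le e^{-C_1J^2}$, then $d(\xi,\tilde\xi)\le CJ^{-s}$.
\end{thm}

\begin{proof}
Propositions \ref{prop:data} and \ref{prop:coef} give $d\le CJ^{-1}\|b'-\tilde b'\|_\infty+J^Ce^{-J^2}$. For $0<\tau\le c$, the interpolation inequality for H\"older norms gives $\|b'-\tilde b'\|_\infty\le C\tau^{-1}d+C\tau^{s-1}$. Take $\tau$ to be a large constant multiple of $1/J$ and absorb the term containing $d$. This proves the claim for large $J$. For the remaining $J$ it holds because $d$ is bounded.
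\end{proof}

\section{Block likelihood estimator}\label{sec:mle}

For a block length $n\le N/2$, define the counts and the log-likelihood
\begin{equation}\label{eq:like}
\mathbf C_n(y)=\sum_{k=0}^{N-n}\1_{\{(Y_{k+1},\dots,Y_{k+n})=y\}},\qquad
L_{N,n}=\sum_y\mathbf C_n(y)\ln\mathbf P_n(y).
\end{equation}
A \emph{block MLE} over a class of models is a measurable choice of a model for which $L_{N,n}$ is within $1$ of its supremum. The array $\mathbf C_2$ is the count matrix of \cite{KNNN}. The criterion \eqref{eq:like} is a composite likelihood, and it uses the exact probabilities $\mathbf P_n(y)=\langle1,\Pi_{y_1}P\Pi_{y_2}\cdots P\Pi_{y_n}1\rangle$ of the binned diffusion.

\begin{lem}\label{lem:mle}
Suppose that the true model belongs to the class and satisfies Assumption \ref{asp:class}. Then the distance $\hat\eps_n$ between the block probabilities of a block MLE and those of the true model satisfies $\E\hat\eps_n^{\,2}\le Cnm^n/N$.
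\end{lem}

\begin{proof}
Let $\mathbf F=\mathbf C_n/(N-n+1)$. The indicators of a word $y$ at two positions $k$ apart have covariance at most $\mathbf P_n(y)$. For $k\ge n$ the covariance is at most $\mathbf P_n(y)\rho_1^{k-n+1}$. Since $\rho_1\le1-c$, we get $\operatorname{Var}\mathbf F(y)\le Cn\mathbf P_n(y)/N$. Hence the Kullback--Leibler divergence satisfies
\[
\E\,\mathrm{KL}(\mathbf F\|\mathbf P_n)\le\sum_y\frac{\operatorname{Var}\mathbf F(y)}{\mathbf P_n(y)}\le\frac{Cnm^n}{N}.
\]
By definition, the fitted probabilities satisfy $\mathrm{KL}(\mathbf F\|\widehat{\mathbf P}_n)\le\mathrm{KL}(\mathbf F\|\mathbf P_n)+2/N$. The result follows from Pinsker's inequality and the triangle inequality.
\end{proof}

\subsection{Convergence Analysis}

\begin{thm}\label{thm:upper}
Let Assumption \ref{asp:class} hold, and let $C_1\ln\ln N\le n\le\frac14\log_2N$. Let $\hat\xi_N$ be a block MLE over $\Xi(s,R)$ computed from two bins. Then for all large $N$,
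\[
\sup_{\xi\in\Xi(s,R)}\E_\xi\,d(\hat\xi_N,\xi)\le C(\ln N)^{-s/2}.
\]
\end{thm}

\begin{proof}
Take $J=\lfloor\sqrt{\ln N/(4C_1)}\rfloor$. For large $N$ we have $J\ge J_0$ and $n\ge C_1\ln J$. On the event $\{\hat\eps_n\le N^{-1/4}\}$, Theorem \ref{thm:stab} gives $d(\hat\xi_N,\xi)\le CJ^{-s}$. By Lemma \ref{lem:mle}, the complement has probability at most $Cn2^nN^{-1/2}\le CN^{-1/4}\ln N$. Since $d$ is bounded, the result follows.
\end{proof}

With more than two bins, the theorem can be applied at each edge after merging the bins on either side of it. If $\sigma$ is known, \eqref{eq:lamperti} turns $\hat b$ into an estimator of $\mu$ with the same rate. We now show that the rate cannot be improved, even with $\sigma$ and the interval known and the whole binned sequence available.

\begin{thm}\label{thm:lower}
Let $\sigma\equiv1$ and let the stationary diffusion be reflected on $[-1,1]$. For all large $N$, every $m\ge2$ and every choice of edges,
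\[
\inf_{\hat b}\ \sup_{\|b\|_{C^s}\le R}\E_b\|\hat b-b\|_\infty\ge c\,\big(m\sqrt{\ln N}\big)^{-s},
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_N$.
\end{thm}

\begin{proof}
Let $J=\lceil C_2\sqrt{\ln N}\rceil$ with $C_2$ large, and let $D=3mJ$. In the span of $\cos\pi kx$, $1\le k\le D$, consider the sphere $\|b\|_\infty=c_2D^{-s}$. By Bernstein's inequality it lies in $\{\|b\|_{C^s}\le R\}$ if $c_2$ is small. Normalize $\phi_j(-1)>0$, and assign to $b$ the numbers
\[
\lambda_j,\quad \phi_j(a_i),\quad (\fm\phi_j')(a_i),\quad \int_{-1}^{a_i}\phi_j^2\,\fm\,dx,\qquad 0\le j<J,\ \ 1\le i<m .
\]
There are $(3m-2)J<D$ of them, and they depend continuously on $b$. By the Borsuk--Ulam theorem, they coincide for some antipodal pair $b,-b$ on the sphere. By \eqref{eq:green}, applied at each edge, these two models share all the numbers $\langle\phi_j,\Pi_i\phi_l\rangle$ with $j,l<J$ and $i\le m$.

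The transition density with respect to the stationary law is $p(x,x')=\sum_j\rho_j\phi_j(x)\phi_j(x')$. It is at least $c$, by the standard heat kernel lower bound for bounded drifts. By Lemma \ref{lem:spec}, truncating the sum to $j<J$ changes $p$ by a relative amount of at most $Ce^{-cJ^2}\le N^{-2}$.

Now $\mathbf P_N(y)$ is an integral of a product of $N-1$ factors $p$. So the truncation changes it by a factor $1+O(1/N)$, uniformly in $y$. The truncated expression depends only on the $\rho_j$ and the $\langle\phi_j,\Pi_i\phi_l\rangle$ with $j,l<J$, and is therefore the same for $b$ and $-b$. The two laws of the sample are thus at total variation distance $O(1/N)$, while the drifts are at distance $2c_2D^{-s}$. The two-point bound completes the proof.
\end{proof}

\begin{remark}[Block length]
Apply the Borsuk--Ulam theorem to the block probabilities themselves, with $D=m^n+1$. This gives two drifts at distance at least $cm^{-ns}$ with $\eps_n=0$. In particular, for fixed $m$ the expected count matrix $\E\mathbf C_2$ does not identify the drift. It also follows that the block length $C_1\ln J$ in Theorem \ref{thm:stab} has the smallest possible order.
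\end{remark}

\subsection{Parametric Families}

We return to the setting of \cite{KNNN}, in which $\mu$ and $\sigma$ depend on a finite-dimensional parameter $\theta$. Let $\xi_i(\theta)$ be the normal form at the edge $a_i$. In this subsection, constants may depend on the family and on the edges.

\begin{asp}\label{asp:param}
The diffusion is stationary and reflected on a fixed compact interval $[l,r]$. The parameter set $\Theta$ is compact and convex. The functions $\mu$ and $\sigma>0$ are $C^3$ on $[l,r]\times\Theta$. For some $c_0>0$,
\begin{equation}\label{eq:nondeg}
\max_i\,d\big(\xi_i(\theta),\xi_i(\theta')\big)\ge c_0|\theta-\theta'|,\qquad\theta,\theta'\in\Theta .
\end{equation}
\end{asp}

By Remark \ref{rem:normal}, $\theta$ is identified exactly when the left side of \eqref{eq:nondeg} is positive for $\theta\ne\theta'$. Condition \eqref{eq:nondeg} is the first-order version of this requirement, and it can be checked directly from the coefficients.

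\begin{thm}\label{thm:param}
Under Assumption \ref{asp:param}, there are a fixed block length $n$ and a constant $c>0$ such that $\eps_n(\theta,\theta')\ge c|\theta-\theta'|$ on $\Theta\times\Theta$. For this $n$, every block MLE over $\Theta$ satisfies
\[
\sup_{\theta\in\Theta}\E_\theta|\hat\theta_N-\theta|^2\le C/N,\qquad N\ge2n .
\]
\end{thm}

\begin{proof}
All the normal forms lie in some $\Xi(1,R)$, and $\|b'-\tilde b'\|_\infty\le C|\theta-\theta'|$ for the models at $\theta$ and $\theta'$. By Proposition \ref{prop:coef} and \eqref{eq:nondeg}, we can fix $J$ so that
\begin{equation}\label{eq:thetadelta}
|\theta-\theta'|\le C\max_i\delta_J^{(i)}(\theta,\theta'),
\end{equation}
where $\delta_J^{(i)}$ is computed at the edge $a_i$.

We work in the original coordinate and pass to $L^2([l,r],dx)$ by multiplying by the square root of the stationary density $\fm_\theta$. The bin projections then do not depend on $\theta$, and the constant function becomes $e_\theta=\sqrt{\fm_\theta}$. The Dirichlet form becomes $\frac12\int\sigma^2\big(f'-f\fm_\theta'/(2\fm_\theta)\big)^2dx$ on the fixed domain $H^1$. Its coefficients are Lipschitz in $\theta$, uniformly in $x$. By the perturbation theory of sectorial forms \cite[Chapters VII and IX]{Kato}, the transition operator $P(\theta)$ is Lipschitz in $\theta$ in operator norm.

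Fix $\theta_0\in\Theta$, and let $Q_j(\theta)$ be the projection onto $\phi_j$, for $j<J$. Enclose $\rho_j(\theta_0)$, and the parts of the spectrum above and below it, in the interiors of disjoint closed discs. The discs still separate the spectrum in this way for $\theta$ in a small closed ball $\mathcal U$ of $\Theta$ around $\theta_0$. By Runge's theorem, the indicator of the first disc is a uniform limit of polynomials on the union of the discs. Cauchy's formula then shows that $Q_j(\theta)$ is a limit of polynomials in $P(\theta)$, with constant coefficients, in the Lipschitz norm on $\mathcal U$.

Let $G(\theta)=\langle e_\theta,\mathcal Oe_\theta\rangle$, where $\mathcal O$ is a finite product of bin projections, $P(\theta)$ and the $Q_j(\theta)$. By the last paragraph, $G$ is a limit in Lipschitz norm of linear combinations of block probabilities. So for each $\tau>0$ there are $n$ and $C_\tau$ with
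\begin{equation}\label{eq:runge}
|G(\theta)-G(\theta')|\le C_\tau\,\eps_n(\theta,\theta')+\tau|\theta-\theta'|,\qquad\theta,\theta'\in\mathcal U .
\end{equation}

Fix an edge, and let $\Pi$ multiply by the indicator of its left side. Then
\[
Q_j\Pi e_\theta=M_{0j}\phi_j,\qquad Q_j\Pi Q_1\Pi e_\theta=M_{01}M_{1j}\phi_j .
\]
At $\theta_0$, at least one of these two coefficients is nonzero. Indeed, $M_{00}>0$, and $M_{01}\ne0$ because $p_1\ne0$. For $j\ge2$, the equalities $M_{0j}=M_{1j}=0$ would force $\bm\Phi_j=0$ by \eqref{eq:green}, which is impossible. Call such a coefficient $\alpha_j(\theta)$, with the signs of the eigenfunctions chosen continuously. Shrink $\mathcal U$ so that each $\alpha_j$ stays away from zero.

The functions $\alpha_j^2$, $\rho_j\alpha_j^2$ and $\alpha_jM_{jl}\alpha_l$ are all of the form $G$. On $\mathcal U$, the numbers $\lambda_j$ and $M_{jl}$ are Lipschitz functions of them. Combining \eqref{eq:thetadelta} and \eqref{eq:runge} with $\tau$ small, we obtain $|\theta-\theta'|\le C\eps_n(\theta,\theta')$ on $\mathcal U\times\mathcal U$ for some $n$.

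If $\theta\ne\theta'$, then \eqref{eq:nondeg} and Theorem \ref{thm:stab} give $\eps_n(\theta,\theta')>0$ for some $n$. By continuity, $\eps_n$ is bounded below near such a pair. Since $\Theta\times\Theta$ is compact and $\eps_n$ is nondecreasing in $n$, a single $n$ works everywhere. The second claim follows from Lemma \ref{lem:mle}.
\end{proof}

\section{Examples}\label{sec:ex}

We apply the results to four of the models studied in \cite{KNNN}. The first three are taken on their natural unbounded state spaces, where we claim identification only.

\subsection{Ornstein--Uhlenbeck (OU)}
Let $dS_t=\kappa(\mu-S_t)dt+\sigma dW_t$ with $\kappa,\sigma>0$. The normal form at $a$ has drift $b(x)=-\kappa\big(x+(a-\mu)/\sigma\big)$. By Remark \ref{rem:normal}, two bins identify exactly $\kappa$ and $(a-\mu)/\sigma$. Three bins identify all three parameters.

\subsection{Cox--Ingersoll--Ross (CIR)}
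Let $dS_t=\kappa(\mu-S_t)dt+\sigma\sqrt{S_t}\,dW_t$ with $\kappa,\mu,\sigma>0$. Here
\[
\ell_-=\frac{2\sqrt a}{\sigma},\qquad b(x)=\frac{4\kappa\mu/\sigma^2-1}{2(x+\ell_-)}-\frac\kappa2(x+\ell_-).
\]
All three parameters are therefore identified by recording only whether the process exceeds one level $a>0$.

\subsection{Hyperbolic Process}
Let $dS_t=-\kappa S_t(1+S_t^2)^{-1/2}dt+\sigma dW_t$ with $\kappa,\sigma>0$. The drift of the normal form has slope $-\kappa$ at its zero, and its limit at $+\infty$ is $-\kappa/\sigma$. So two bins identify both parameters.

\subsection{Chan--Karolyi--Longstaff--Sanders (CKLS)}
Let $dS_t=(\theta_1+\theta_2S_t)dt+\theta_3S_t^{\theta_4}dW_t$ be reflected on a known interval $[l,r]\subset(0,\infty)$. Let $\Theta$ be compact and convex, with $\theta_3>0$. For a single edge $a$,
\[
\ell_-=\theta_3^{-1}\int_l^ax^{-\theta_4}dx,\qquad \ell_+=\theta_3^{-1}\int_a^rx^{-\theta_4}dx .
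\]
The derivative of $\ln(\ell_+/\ell_-)$ in $\theta_4$ is an average of $\ln x$ over $[l,a]$ minus an average over $[a,r]$, so it is strictly negative. Hence $\theta_4$, and then $\theta_3$, are Lipschitz functions of the normal form. Evaluating \eqref{eq:lamperti} at two points shows the same for $\theta_1$ and $\theta_2$. Thus \eqref{eq:nondeg} holds. By Theorem \ref{thm:param}, all four parameters are estimated at the rate $N^{-1/2}$ from one bit per observation, for any fixed $\Delta$.

\section{Conclusion}\label{sec:concl}

Neither the time step nor the bin width has to tend to zero for inference on a univariate diffusion. For stationary regular diffusions, binning hides only a change of variable inside the bins. For reflected diffusions with a H\"older normal form of order $s\ge1$, the rest of the model can be estimated at the optimal rate $(\ln N)^{-s/2}$. In smooth nondegenerate parametric families of reflected diffusions, the rate is $N^{-1/2}$.

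Several questions remain open. Our upper bound is for fixed $m$, and we do not know the sharp rate when $m$ grows slowly with $N$. We have not studied the efficiency of the block MLE, or the numerical cost of maximizing \eqref{eq:like}; a CTMC on a fine auxiliary grid is a natural tool for the latter. Rates on unbounded state spaces, and results in higher dimensions, would require new arguments.

\end{document}
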